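# Nearly linear mixing chain for logarithmic separable concave distributions on simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling a vector of $n$ non-negative integers with sum $K$ from a product of arbitrary positive log-concave weights. Kijima and Matsui showed that a "hit-and-run" chain on two coordinates mixes in $O(n^2\ln(K\varepsilon^{-1}))$ transitions. We construct a reversible chain which also changes at most two coordinates at a time, and which mixes from every initial state in $O(n\ln^c(2nK)\ln(2/\varepsilon))$ transitions. Here $c$ is a large absolute constant. Thus the dependence on $n$ drops from quadratic to nearly linear whenever $\ln K=n^{o(1)}$. In real arithmetic, after a randomized preprocessing of nearly linear cost, a transition takes polylogarithmic time. We also show that the worst case requires $\Omega(n)$ transitions for any chain on two coordinates, and $\Omega(n^2)$ transitions for hit-and-run chains on two coordinates.

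## 1 Introduction

Products of log-concave weights conditioned on their sum appear in closed queueing networks, exact tests and conservative particle systems. Kijima and Matsui [11] studied the chain which chooses two coordinates uniformly and resamples them from their conditional distribution. By path coupling, they proved the bound $\binom n2\ln(K\varepsilon^{-1})$ on its mixing time. To our knowledge, no published bound for a chain on two coordinates has a better dependence on $n$ while covering all log-concave weights and remaining polylogarithmic in $K$.

More is known for special weights. For the uniform distribution on the continuous simplex, Smith [17] proved mixing in $O(n\ln n)$ steps; see also [2]. Gaudillière and Reygner [9] obtained $nK\ln(K\varepsilon^{-1})$ for ultra log-concave weights. Cryan, Guo and Mousa [5] proved a modified log-Sobolev inequality with constant $1/K$ for strongly log-concave distributions of rank $K$. Related inequalities are due to Hermon and Salez [10] and to Chen and Wang [4]. These results need more than log-concavity of the weights.

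We give a chain with nearly linear mixing time for all positive log-concave weights. It is a Metropolis chain with jumps of every length, and it favours coordinates whose local shape is rare in the current state.

The proof is a localization argument in the spirit of Chen and Eldan [3]. As in slice sampling, we write each weight as a mixture of simple "windows". We show that conditioning on the windows keeps a polylogarithmic fraction of the relative entropy. This step combines the curvature method of Caputo, Münch and Salez [1] with the comparison to erasure channels of Samorodnitsky [16] and Polyanskiy and Wu [15]. Given the windows, the coordinates fall into polylogarithmically many exchangeable groups, which we treat by random transpositions and a Hardy inequality.

## 2 Preliminaries and Results

### 2.1 Logarithmic Separable Concave Function

Let $n\ge2$ and $K\ge1$. We put $|x|=\sum_ix_i$ and $\Xi=\{x\in\mathbb Z_+^n:|x|=K\}$. A non-negative function on $\mathbb Z$ is *log-concave* if its support is an interval on which its logarithm is concave. Products and convolutions preserve this property. A distribution on $\Xi$ is *logarithmic separable concave* if
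$$\pi(x)\propto\prod_{i=1}^nf_i(x_i),$$
where each $f_i$ is positive and log-concave on $\mathbb Z_+$.

**Example 1** A closed Jackson network with $s_i$ servers at node $i$ has weights $f_i(a)=\alpha_i^a/\prod_{k=1}^a\min\{k,s_i\}$.

**Example 2** A discretized Dirichlet distribution with parameters $u_i\ge1$ has, after a shift, weights $f_i(a)=(a+1)^{u_i-1}$.

### 2.2 Main results

The mixing time $\tau(\varepsilon)$ is the least time from which the chain is within total variation distance $\varepsilon$ of $\pi$, for every initial state. In running times we charge unit cost for real arithmetic (including rounding, $\exp$ and $\ln$), for a uniform random number, and for an evaluation of $f_i$.

**Theorem 2.1** *There is an absolute constant $c$ with the following property. For any logarithmic separable concave distribution $\pi$ on $\Xi$, there is an ergodic Markov chain on $\Xi$, reversible with respect to $\pi$, which changes at most two coordinates in a transition and satisfies*
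$$\tau(\varepsilon)\le c\,n\ln^c(2nK)\ln(2/\varepsilon)\qquad(0<\varepsilon<1).$$
*A randomized preprocessing constructs such a chain with probability at least $1-\varepsilon$, in expected time $O(n\ln^c(2nK)\ln(2/\varepsilon))$. Each transition then takes time $O(\ln^c(2nK))$.*

We define the chain in Section 3 and bound its mixing time in Section 4.

By a *hit-and-run chain* we mean a chain which chooses a pair $\{i,j\}$ and resamples $(x_i,x_j)$ from $\pi$ given the other coordinates. The probability of choosing $\{i,j\}$ may depend on $\pi$ and on the coordinates other than $i,j$.

**Theorem 2.2** *(i) If $K\ge n$ and $\pi$ is uniform, every chain with stationary distribution $\pi$ which changes at most two coordinates in a transition has $\tau(1/4)\ge(n-4)/8$.*

*(ii) If $K=n$ and $f_i(a)=(10n)^{-|a-1|}$, every hit-and-run chain has $\tau(1/4)\ge n(n-1)/4$.*

So Theorem 2.1 is optimal up to the logarithmic factor, and it cannot be obtained by reweighting the pairs in the chain of [11]. We prove Theorem 2.2 in Section 5.

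### 2.3 Notation

We use two integer parameters
$$D=\lceil C_0\ln(nK)\rceil,\qquad\Lambda=4D^{2c_1}.$$
Here $c_1$ is the absolute constant of Lemma 4.4, and $C_0$ is a large absolute constant chosen last. The letters $C,c'$ and the constants in $O(\cdot)$ are positive, absolute and independent of $C_0$. We write $X\lesssim Y$ for $X\le D^{O(1)}Y$. The letter $\eta$ denotes any quantity bounded by $(nKD)^{O(1)}e^{-D/2}$. It is uniformly small when $C_0$ is large.

We write $H(\mu\,|\,\rho)=\sum\mu\ln(\mu/\rho)$ and $\mu[h;E]=\sum_{x\in E}\mu(x)h(x)$. For $F\ge0$ we put $\operatorname{Ent}F=\mathrm E[F\ln F]-\mathrm EF\ln\mathrm EF$. The symbols $\operatorname{Ent}_S$ and $\operatorname{Var}_S$ denote entropy and variance conditioned on the coordinates outside $S$. We use the standard inequalities
$$\operatorname{Var}\sqrt F\le\mathrm E\big(\sqrt F-\sqrt{\mathrm EF}\big)^2\le\operatorname{Ent}F,\qquad\mathrm E_\mu h\le H(\mu\,|\,\rho)+\ln\mathrm E_\rho e^h.\tag{1}$$

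## 3 Approximate Sampler

### 3.1 Windows

Fix a mode $m$ of $\pi$, and put
$$W(x)=\ln\frac{\pi(m)}{\pi(x)},\qquad\Omega=\{x\in\Xi:W(x)\le4nD\}.$$
For a real $\lambda$, let $\nu$ be the product of the distributions $\nu_i(a)\propto f_i(a)e^{\lambda a}$ on $\{0,\dots,K\}$. Then $\pi=\nu(\cdot\,|\,\Xi)$. By continuity we can fix $\lambda$ so that
$$\nu(|x|\le K)\ge1/5,\qquad\nu(|x|\ge K)\ge1/5.\tag{2}$$
The sum $|x|$ is unimodal under $\nu$, and hence
$$\nu(\Xi)\ge\frac1{5(nK+1)}.\tag{3}$$
Define the convex functions $U_i(a)=\ln(\max\nu_i/\nu_i(a))\ge0$ and the intervals $I_i=\{a:U_i(a)\le5nD\}$. Since $\nu(\Xi)\le(K+1)^n\nu(m)$, (3) gives $\sum_iU_i(m_i)\le nD$. Thus $\Omega\subset\prod_iI_i$.

Fix a coordinate and drop its index. Put $h=e^{-U}$ on $I$ and $u(y)=U(y)-U(y-1)$. A *scale* is a power of two $L$ with $1\le L\le K$. We put $D_1=0$, and $D_L=D$ for $L>1$.

At each scale, cut $I$ from its left end into blocks $\{a,\dots,a+L-1\}$, and keep the blocks with $a+2L-1\in I$. For a kept block, put $u^*=u(a+2L-1)$. Its *slope* $b$ is defined by rounding $Lu^*+D_L$ up to the nearest number $Lb$ of the form $k2^j$, with integers $|k|\le2\Lambda$ and $j\ge0$. Then
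$$0\le Lb-Lu^*-D_L\le2+L|u^*|/\Lambda.\tag{4}$$
For each point $l$ of the block we define a *window*
$$w_l(y)=c_le^{-b(y-l)}\mathbf 1[l\le y\le l+L],$$
where $c_a=h(a)$ and $c_l=h(l)-e^{-b}h(l-1)>0$ for $l>a$. We call $y-l$ the *offset* of $y$. For $k$ in the block and $k\le y\le a+2L-1$, telescoping gives
$$\sum_{l=a}^kc_le^{-b(y-l)}=h(k)e^{-b(y-k)}\le h(y)e^{-(y-k)D_L/L}.\tag{5}$$
So the windows of a block sum to $h$ on that block, to at most $h$ on the next block, and to $0$ elsewhere.

These windows are directed upward. Downward windows are defined in the same way after reflecting $I$. All windows together sum to at most $Dh$.

The *random window* at $y\in I$ equals $w$ with probability $w(y)/(Dh(y))$. With the remaining probability it is the indicator of $\{y\}$, and we call the coordinate *frozen*. By (5), the probability of obtaining a scale $L>1$ and an offset at least $L/2$ is at most $e^{-D/2}$.

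The *class* of an unfrozen coordinate consists of the direction, scale and slope of its window. Its *type* consists of its class and the number of binary digits of its offset (zero digits for offset $0$). Since $|u|\le5nD$, all types lie in an explicit set $\mathcal T$ of size $O(\Lambda D^3)$.

Let $a_{i,\sigma}(y)$ be the probability that coordinate $i$ receives type $\sigma$ at value $y$. For $x\in\prod_iI_i$ define, with $0/0=0$,
$$p_i(x)=\frac1{|\mathcal T|}\sum_{\sigma\in\mathcal T}\frac{a_{i,\sigma}(x_i)}{\sum_ja_{j,\sigma}(x_j)}.$$
The chain uses windows only through these numbers, which satisfy $\sum_ip_i(x)\le1$.

### 3.2 Markov Chain

We need a move which quickly leaves very unlikely states. The mode $m$ collects the $K$ largest increments of the functions $\ln f_i$. So there is $\lambda_0$ such that every $m_i$ maximizes $f_i(a)e^{\lambda_0a}$ on $\{0,\dots,K\}$. Hence $W(x)=\sum_iW_i(x_i)$, where $W_i\ge0$ is convex and vanishes at $m_i$.

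For $x\ne m$, put $d_i=|x_i-m_i|$. Of the two sets $\{i:x_i>m_i\}$ and $\{i:x_i<m_i\}$, let $S$ be the one which contributes more to $W(x)$. Choose $j$ in the other set with the largest $d_j$. Then choose $i\in S$ maximizing $W_i(x_i)\min\{1,d_j/d_i\}$. Ties are broken by a fixed rule. Let $\Phi(x)$ be obtained by moving both $x_i$ and $x_j$ toward $m$ by $\min\{d_i,d_j\}$.

The state $\Phi(x)$ agrees with $m$ in more coordinates than $x$ does. Since $\sum_{k\in S}\max\{1,d_k/d_j\}\le n$, convexity gives
$$W(x)-W(\Phi(x))\ge W(x)/(2n).\tag{6}$$

We now define the chain $\mathcal M$. From a state $x$ it stays with probability $1/2$, and makes each of the following moves with probability $1/4$. It also stays whenever a move prescribes no new state.

**Exchange.** If $x\in\Omega$, choose $i$ and $j$ independently with probabilities $p_i(x)$ and $p_j(x)$. Choose a scale $L$ uniformly, and $\delta$ uniformly from $\{L,\dots,2L-1\}$. If $y=x+\delta(e_j-e_i)\in\Omega$, move to $y$ with probability
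$$\min\left\{1,\frac{\pi(y)p_i(y)p_j(y)}{\pi(x)p_i(x)p_j(x)}\right\}.$$

**Descent.** Toss a fair coin. On heads, move to $\Phi(x)$ if $W(x)>2nD$. On tails, choose $(i,j,\delta)$ uniformly from $\{1,\dots,n\}^2\times\{1,\dots,K\}$ and put $y=x+\delta(e_j-e_i)$. If $y\in\Xi$, $W(y)>2nD$ and $\Phi(y)=x$, move to $y$ with probability $n^2K\pi(y)/\pi(x)$.

By (6), the last probability is at most $n^2Ke^{-D}=\eta$. Both moves satisfy detailed balance and change at most two coordinates.

### 3.3 Running Time

By (5), all the numbers $a_{i,\sigma}(y)$ for given $i,y$ are computed in time $D^{O(1)}$. We keep a binary tree of partial sums for each type. For $\Phi$ we keep, for each side of $m$, a balanced search tree ordered by $d_i$. It stores subtree sums of $W_i$ and subtree maxima of $W_i$ and $W_i/d_i$. Initialization takes time $nD^{O(1)}$, and a transition takes time $D^{O(1)}$.

We find $m$ and $\lambda_0$ in time $O(nD)$ by selection in $n$ sorted lists [8].

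To find $\lambda$, note that $\nu(|x|\le K)\ge0.9$ at $\lambda_0-\ln(20n)$, and $\nu(|x|\ge K)\ge0.9$ at $\lambda_0+\ln(20n)$. We bisect this interval, keeping these two probabilities at least $0.4$ at the respective ends. At a midpoint, the majority of $O(\ln(D/\varepsilon))$ samples from $\nu$ tells which end may be replaced. After $O(D)$ rounds the interval is shorter than $1/(10nK)$. The two distributions at its ends then differ by a factor of at most $e^{0.1}$, so (2) holds with probability at least $1-\varepsilon$.

A sample from $\nu_i$ takes expected time $O(D)$. We find the interval $\{U_i\le1\}$ by binary search, and use rejection with an envelope which is constant there and geometric outside. This proves the running times in Theorem 2.1.

## 4 Mixing Time

### 4.1 Entropy Inequalities

We first collect three tools.

**Theorem 4.1** (Random transpositions [6, 12]) *For a uniform permutation $\sigma$ of $N\ge2$ elements and any real function $\varphi$,*
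$$\operatorname{Ent}\varphi^2\le\frac{C\ln N}N\sum_{a<b}\mathrm E\big(\varphi(\sigma)-\varphi(\sigma\circ(a\,b))\big)^2.$$

The next lemma is an instance of the method of [1]. We include its proof.

**Lemma 4.2** *Consider a product of finitely supported log-concave weights, conditioned on the sum of the coordinates. Let $S$ be an independent random set of indices which contains each pair with probability at least $\kappa$. Then $\kappa\operatorname{Ent}F\le\mathrm E\operatorname{Ent}_SF$ for all $F\ge0$.*

**Proof:** Call two states adjacent if they differ by some $e_i-e_j$. The state space is connected. Let $\operatorname{Lip}$ denote the largest difference of a function on adjacent states.

Efron's theorem [7] states that independent log-concave variables, conditioned on their sum, are stochastically increasing in that sum. So the laws for consecutive sums can be coupled to differ by a unit vector. For two variables, this is the alternating inequalities of [11]. Hence resampling $S$ in two states differing by $e_i-e_j$ can be coupled so that they coincide if $i,j\in S$, and stay adjacent otherwise.

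Fix $\vartheta>1-\kappa$. For $F>0$ with mean $1$, put $F_S=\mathrm E[F\,|\,x_{S^c}]$ and $F^*=\vartheta^{-1}\sum_S\Pr[S]\ln F_S$. The coupling gives $\operatorname{Lip}F^*\le\vartheta^{-1}(1-\kappa)\operatorname{Lip}\ln F$. For any density $G$, (1) gives
$$\Psi(G):=\sum_S\Pr[S]\operatorname{Ent}G_S-\vartheta\operatorname{Ent}G\ \ge\ \vartheta\big(\mathrm E[GF^*]-\operatorname{Ent}G\big),$$
with equality at $G=F$. The right side is maximized by $G\propto e^{F^*}$. Replacing $F$ by this $G$ therefore does not decrease $\Psi$, and the iterates converge to $1$. Thus $\Psi(F)\le\Psi(1)=0$.

Let $\vartheta\downarrow1-\kappa$ and use the chain rule for entropy. Scaling and continuity give the claim for all $F\ge0$. □

Taking for $S$ a uniform pair, or the complement of a uniform index, we obtain
$$\operatorname{Ent}F\le\sum_{i<j}\mathrm E\operatorname{Ent}_{ij}F,\qquad\sum_i\operatorname{Ent}\mathrm E[F\,|\,x_i]\le2\operatorname{Ent}F.\tag{7}$$
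By linearization, the first inequality also holds for variances.

The third tool is a Hardy inequality with long jumps. Let $\rho$ be a log-concave distribution on at most $nK+1$ points. For $M\ge D$, put
$$V=\max\{1,\ln(\max\rho/\rho)\},\qquad J=\{V\le M\}.$$
Let $t_0$ be a midpoint of the interval $\{V=1\}$, and let $\ell$ be the number of its points. "Outward" means away from $t_0$. For $t\in J\setminus\{t_0\}$, let $\theta(t)$ count the points $t'\in J$, from $t$ outward, with $V(t')\le V(t)+1$. Convexity of $V$ gives
$$\theta(t)\le C\ell,\qquad\sum_{t'\in J\text{ from }t\text{ outward}}\rho(t')V(t')\le C\theta(t)\rho(t)V(t).\tag{8}$$

**Lemma 4.3** *Let $s:J\to[1,\infty)$ be $1$-Lipschitz, and suppose $V\theta^2\le Rs^2$ on $J\setminus\{t_0\}$. For a distribution $\alpha$ on the support of $\rho$, put $\psi=\sqrt{\alpha/\rho}$ and*
$$\mathcal Q=\sum_{\substack{t<t'\text{ in }J\\t'-t\le\min\{s(t),s(t')\}}}\frac{\min\{\rho(t),\rho(t')\}}{t'-t}\big(\psi(t)-\psi(t')\big)^2.$$
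*Then $H(\alpha\,|\,\rho)\le CD^2(R+M)\mathcal Q+2\alpha[V;V>M]+\eta$.*

**Proof:** We have $\ln(1/\rho)\le V+D$. So the points outside $J$ contribute at most $2\alpha[V;V>M]$ to $H(\alpha\,|\,\rho)$. Also $\rho(J)\ge1-\eta$.

Put $z_0^2=\alpha(J)/\rho(J)$, which we may assume is positive. Apply $z\ln z-z+1\le C(1+\ln^+z)(\sqrt z-1)^2$ with $z=\psi^2/z_0^2\le1/\rho$. This shows that $J$ contributes at most $CD\sum_J\rho V(\psi-z_0)^2+\eta$.

For any $z_1\ge0$ we have $\rho(J)(z_0-z_1)^2\le\sum_J\rho(\psi-z_1)^2$. Moreover $\sum\rho V\le D+1$. Hence it suffices to find $z_1\ge0$ with
$$\sum_J\rho V(\psi-z_1)^2\le C(R+M)\mathcal Q.\tag{9}$$

By (8), we may replace $s$ by $\min\{s,\ell\}$ and $R$ by $R+CM$. Let $J_0\subset\{V=1\}$ consist of $\lceil s(t_0)/10\rceil$ consecutive points starting at $t_0$. On each side of $J_0$, cut the rest of $J$ into cells $J_1,J_2,\dots$. The cell with innermost point $t_k$ has $\lceil s(t_k)/10\rceil$ points, except that the last cell may be shorter.

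Any two points in the same or adjacent cells form a term of $\mathcal Q$, and the values of $s$ on adjacent cells are comparable. On passing to an outer cell, $\rho$ grows by a factor of at most $e$.

Let $\bar\psi_k$ be the unweighted average of $\psi$ on $J_k$, and take $z_1=\bar\psi_0$. By Jensen's inequality, $J_0$ contributes at most $C\mathcal Q$ to (9). On either side, the same inequality gives
$$\sum_{k\ge1}\sum_{J_k}\rho(\psi-\bar\psi_{k-1})^2\le C\mathcal Q,\qquad\sum_{k\ge2}s(t_k)\rho(t_k)(\bar\psi_{k-1}-\bar\psi_{k-2})^2\le C\mathcal Q.\tag{10}$$

Put $g_k=s(t_k)\rho(t_k)V(t_k)$, $G_k=\sum_{j\ge k}g_j$ and $a_k=\bar\psi_{k-1}-\bar\psi_0$. Since $\sum_{J_k}\rho V\le Cg_k$, it remains to bound $\sum g_ka_k^2$. Summation by parts gives $\sum g_ka_k^2\le2\sum_{k\ge2}G_ka_k(a_k-a_{k-1})$. By Cauchy–Schwarz,
$$\sum_kg_ka_k^2\le4\sum_{k\ge2}\frac{G_k^2}{g_k}(a_k-a_{k-1})^2.$$
We have $g_{j+1}\le C\sum_{J_j}\rho V$. So (8) yields $G_k\le g_k+C\theta(t_k)\rho(t_k)V(t_k)$, and hence $G_k^2/g_k\le C(M+R)s(t_k)\rho(t_k)$. Now (10) proves (9). □

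### 4.2 Conditioning on Windows

We first consider one coordinate, in the notation of Section 3.1. To compensate for the rounding of slopes, we use the slightly steeper convex function
$$\tilde U=U+(U-\Lambda)^+/\Lambda\quad\text{on }I.$$
Its increments $\tilde u$ lie between $u$ and $(1+1/\Lambda)u$.

Let $g$ be any log-concave function, normalized so that $\rho=e^{-\tilde U}g$ is a distribution on $I$. Let $\alpha$ be a distribution on the support of $\rho$. Draw a point from $\alpha$, and then its random window $w$. Let $\alpha_w$ be the law of the point given $w$, and let $\rho_w\propto wg$. Put $\mathcal L=\mathrm EH(\alpha_w\,|\,\rho_w)$.

**Lemma 4.4** *There is an absolute integer $c_1\ge1$ such that, for any integer $\Lambda\ge D$ and all $g,\alpha$,*
$$H(\alpha\,|\,\rho)\le D^{c_1}\big(\mathcal L+\Lambda^{-1}\alpha[U;U>\Lambda]\big)+\eta.$$

**Proof:** No constant in this proof depends on $\Lambda$. Put $v(y)=\ln(\rho(y)/\rho(y-1))$, which is non-increasing. The increments of $\ln g$ are $v+\tilde u$.

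We begin with an estimate of the rounding error. Suppose that $x$ and $z=x+3L-2$ lie in $I$. Then the block of $x$ at scale $L$ is kept, and we claim that its slope satisfies
$$L(b-\tilde u(z))\le D_L+3+2U(x)/\Lambda.\tag{11}$$
Put $y^*=a+2L-1$, so that $x+L\le y^*\le z-L+1$.

- If $u^*\le0$, then $L|u^*|\le U(x)$ and $\tilde u(z)\ge u^*-|u^*|/\Lambda$.
- If $u^*>0$, then $U$ rises by at least $Lu^*$ from $y^*-1$ to $y^*+L-1$. Hence $L\tilde u(z)\ge(1+1/\Lambda)Lu^*-1$.

In both cases (4) gives (11).

We apply Lemma 4.3 with $M=D^3$ and $s(t)=\max\{1,D^{-5}\operatorname{dist}(t,\mathbb Z\setminus J)\}$. Both $\theta(t)\le C\ell$ and the definition of $\theta$ bound it, on the inner and outer side respectively, so that $\theta(t)\le C\operatorname{dist}(t,\mathbb Z\setminus J)$. Thus $R=CD^{13}$ is admissible. It remains to bound the two terms given by that lemma.

*The term $\alpha[V;V>M]$.* Let $V(x)>M$. By symmetry, assume that $x$ is to the left of a mode $x^*$ of $\rho$. Grouping the terms of $V(x)=\sum_{x<y\le x^*}v(y)$ dyadically, we find a scale with
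$$z=x+3L-2\le x^*,\qquad Lv(z)\ge V(x)/(3D).$$

If $U(x)/\Lambda\ge V(x)/(24D)$, then $U(x)>\Lambda$. Such points contribute at most $24D\Lambda^{-1}\alpha[U;U>\Lambda]$.

Consider any other point $x$. By (5), with probability at least $1/(2D)$ it receives an upward window of its own block at scale $L$, with offset less than $L/2$. From $x$ to the end of this window, (11) shows that each increment of $\ln\rho_w$ is at least
$$v(z)+\tilde u(z)-b\ge V(x)/(5DL).$$
There are at least $L/2$ such increments. Hence $\Gamma_w(x):=-\ln\rho_w(x)\ge V(x)/(10D)\ge D$.

By (1), applied to $\frac12\Gamma_w\mathbf 1[\Gamma_w\ge D]$,
$$\alpha_w[\Gamma_w;\Gamma_w\ge D]\le2H(\alpha_w\,|\,\rho_w)+2(K+1)e^{-D/2}.$$
Averaging over $w$, these points contribute at most $40D^2\mathcal L+\eta$.

*The term $\mathcal Q$.* Put $\psi_0=\sqrt{\alpha/(hg)}$. Then $0\le\psi_0\le\psi$, with equality where $U\le\Lambda$. By (1),
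$$\mathcal L\ge\sum_{x<y}k(x,y)(\psi_0(x)-\psi_0(y))^2,\qquad k(x,y)=\frac1D\sum_ww(x)g(x)\rho_w(y).$$
The last sum is over the upward and downward windows, and $k$ is symmetric. We claim that
$$k(x,y)\gtrsim\min\{\rho(x),\rho(y)\}/\delta\tag{12}$$
whenever $x,y\in J$, $U(x)\le\Lambda$ and $1\le\delta=|x-y|\le s(x)$. By symmetry, assume $y>x$.

Case 1: $\delta=1$. The window $\{x,y\}$ of scale $1$ has $w(x)=h(x)$. By (11), $\rho_w(y)/\rho_w(x)\ge e^{-5}\rho(y)/\rho(x)$. This gives (12).

Case 2: $\delta\ge2$. Then $x$ is at distance at least $D^5\delta$ from $\mathbb Z\setminus J$. Choose the scale $L\in[D\delta,2D\delta)$, and consider the points within $3L$ of $x$.

The concave function $\ln\rho$ varies by at most $D^3$ on $J$, so $|v|\le1/L$ at these points. Now $v$ is the sum of the non-increasing functions $v+\tilde u$ and $-\tilde u$. Thus $\tilde u$ varies by at most $2/L$ there. Since $\tilde U\ge0$ and $\tilde U(x)\le\Lambda$, it follows that $|\tilde u|\le(\Lambda+2)/L$ and $|u-\tilde u|\le2/L$.

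By (4), for every upward window of the block of $x$, all increments of $\ln\rho_w$ equal $-(D+O(1))/L$. By (5), those windows in which $x$ has offset at most $L/D$ have total weight at least $(1-e^{-1})h(x)$ at $x$. In each of them $y$ has offset at most $2L/D$, so $\rho_w(y)\ge c'/L$. This proves (12).

For a pair in $\mathcal Q$ with $U(x)\le\Lambda$, we use (12) and
$$(\psi(x)-\psi(y))^2\le2(\psi_0(x)-\psi_0(y))^2+2\psi(y)^2\mathbf 1[U(y)>\Lambda].$$
If $U>\Lambda$ at both points, we use $(\psi(x)-\psi(y))^2\le\psi(x)^2+\psi(y)^2$. Since $\sum_{\delta\le K}1/\delta\le D$, we obtain
$$\mathcal Q\lesssim\mathcal L+\alpha(U>\Lambda)\le\mathcal L+\Lambda^{-1}\alpha[U;U>\Lambda].\qquad□$$

Now let $\mu$ be any distribution on $\Omega$. Draw $x$ from $\mu$, and then independent random windows $\omega=(w_1,\dots,w_n)$ for its coordinates. Let $\mu_\omega$ be the law of $x$ given $\omega$, and define on $\Xi$
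$$\pi_\omega(x)\propto\prod_iw_i(x_i)\propto\pi(x)\Pr[\omega\,|\,x].$$

**Lemma 4.5** $H(\mu\,|\,\pi)\lesssim\mathrm EH(\mu_\omega\,|\,\pi_\omega)+\eta$.

**Proof:** Put $p=D^{-c_1}$. Consider a second rule for choosing $w_i$. Regardless of $x_i$, it returns $e^{-\tilde U_i}\mathbf 1_{I_i}$ with probability $p$, and freezes the coordinate otherwise. For any assignment of the two rules to the coordinates, define $\mathcal H=\mathrm EH(\mu_\omega\,|\,\pi_\omega)$ with $\pi_\omega\propto\prod w_i$.

If every coordinate uses the second rule, Lemma 4.2 gives $\mathcal H\ge p^2H(\mu\,|\,\tilde\pi)$, where $\tilde\pi\propto\prod e^{-\tilde U_i}\mathbf 1_{I_i}$ on $\Xi$.

We switch the coordinates to the original rule one at a time. When switching $i$, condition on all the other windows. Let $\alpha$ be the conditional law of $x_i$, and let $g(a)$ be proportional to the convolution of the other windows at $K-a$. This function is log-concave.

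By the chain rule, $\mathcal H$ splits into the relative entropy of $x_i$ and that of the other coordinates given $x_i$. The expectation of the second part does not depend on the rule at $i$. The first part changes from $pH(\alpha\,|\,\rho)$ to $\mathcal L$. So Lemma 4.4 gives, after all the switches,
$$p^2H(\mu\,|\,\tilde\pi)\le\mathrm EH(\mu_\omega\,|\,\pi_\omega)+\Lambda^{-1}\mathrm E_\mu Z+\eta,\qquad Z=\sum_iU_i(x_i)\mathbf 1[U_i(x_i)>D].$$

By (3) and independence under $\nu$,
$$\mathrm E_\pi[e^{Z/2}-1]\le5(nK+1)\big((1+(K+1)e^{-D/2})^n-1\big)=\eta.$$
Hence $\mathrm E_\mu Z\le2H(\mu\,|\,\pi)+\eta$ by (1), and $\pi(Z>0)\le\eta$. The weights of $\tilde\pi$ are at most $\prod e^{-U_i}$, with equality when $Z=0$. Therefore $H(\mu\,|\,\tilde\pi)\ge H(\mu\,|\,\pi)-\eta$. Since $2/\Lambda=p^2/2$, the lemma follows. □

### 4.3 Exchangeable Groups

Fix $\omega$, and write $r_i$ for the offset of $x_i$. If a class contains at least $D$ coordinates, they form one *large group*. Every other unfrozen coordinate is a group by itself. There are $D^{O(1)}$ groups. For a group $A$, put $n_A=|A|$ and $T_A=\sum_{i\in A}r_i$.

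In terms of offsets, $\pi_\omega\propto\prod_Ae^{-b_AT_A}$, subject to $0\le r_i\le L_A$ for $i\in A$ and to a constraint $\sum_A\pm T_A=\text{const}$. In each group with $L_A>1$, we replace the constraints $r_i\le L_A$ by $T_A\le n_AL_A$. Let $\hat\pi$ be the resulting distribution. Since $\pi_\omega$ is a conditioning of $\hat\pi$,
$$H(\mu_\omega\,|\,\pi_\omega)\le H(\mu_\omega\,|\,\hat\pi).$$
Under $\hat\pi$, given the vector $T$ of totals, the groups are independent and uniform. The number of configurations of $A$ is
$$\binom{n_A}{T_A}\ \text{ if }L_A=1,\qquad\binom{T_A+n_A-1}{n_A-1}\ \text{ if }L_A>1.\tag{13}$$
Both expressions are log-concave in $T_A$.

Let $q_i(x)$ be the reciprocal of the number of coordinates having the same type as $i$. For a coordinate which is a group by itself, $q_i\ge1/D$. In a large group, positive offsets of the same type differ by a factor of less than two, so
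$$\frac1{n_A}\le q_i,\qquad r_i\le2q_iT_A,\qquad\frac{r_i+1}{T_A+n_A}\le2q_i.\tag{14}$$

Call two states $x,y$ of $\hat\pi$ a *short pair* if they differ in exactly two coordinates $i,j$, and in every large group the largest offset in either state is at most one more than twice the largest offset in the other. Put $\delta=|x_i-y_i|$. With $F=\mu_\omega/\hat\pi$ and $\varphi=\sqrt F$, define
$$\mathcal D_\omega=\sum_{\text{short }\{x,y\}}\frac{\min\{(\hat\pi q_iq_j)(x),(\hat\pi q_iq_j)(y)\}}\delta\big(\varphi(x)-\varphi(y)\big)^2.$$

**Lemma 4.6** *Under $\hat\pi$, every group satisfies $\mathrm E\operatorname{Ent}_AF\lesssim n_A\mathcal D_\omega$.*

**Proof:** Condition on the coordinates outside $A$, and put $k=n_A$. For $k=1$ there is nothing to prove. For $L_A=1$, apply Theorem 4.1 to permutations of $A$, and use $1/k\le kq_iq_j$.

Let $L_A>1$ and $N=T_A+k$. Arrange $k$ labelled bars and $T_A$ labelled balls uniformly on a cycle of length $N$. Let $r_i$ count the balls between bar $i$ and the next bar. Then $r$ is uniform, and independent of the cyclic order of the bars. We apply Theorem 4.1 to this arrangement.

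Swapping two balls has no effect. Swapping bars $i,j$ exchanges $r_i,r_j$, and contributes at most $4\mathrm E\operatorname{Var}_{ij}\varphi$ to the sum.

Swapping bar $i$ with a ball counted by $r_l$ changes only the coordinates in $S=\{i,j,l\}$, where bar $j$ precedes bar $i$. The inverse swap has the same set $S$. Given $r$, the expected number of swaps with a given $S$ is at most $Cr(S)/k$, where $r(S)=\sum_{a\in S}r_a$. These swaps preserve $r(S)$ and $\mathrm E[\varphi\,|\,r_{S^c}]$. So they contribute at most $(C/k)\mathrm E[r(S)\operatorname{Var}_S\varphi]$.

Applying the variance form of (7) inside each triple, we obtain
$$\operatorname{Ent}_AF\lesssim\sum_{i<j}\mathrm E\left[\frac{1+r_i+r_j+T_A/k}N\operatorname{Var}_{ij}\varphi\right].$$
The coefficient is constant when $(r_i,r_j)$ is resampled, and is at most $Ckq_iq_j$ by (14). This resampling is uniform on $r_i+r_j+1$ states. Any two of them form a short pair with $\delta\le r_i+r_j$. Writing the variance as a sum over these pairs proves the lemma. □

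**Lemma 4.7** $\mathrm EH(\mu_\omega\,|\,\pi_\omega)\lesssim n\,\mathrm E\mathcal D_\omega+\eta$.

**Proof:** Fix $\omega$, and put $G=\mathrm E[F\,|\,T]$ under $\hat\pi$. Use the chain rule, tensorization given $T$, and (7) for the signed totals. This gives
$$\operatorname{Ent}F\le\sum_A\mathrm E\operatorname{Ent}_AF+\sum_{\{A,B\}}\mathrm E\operatorname{Ent}_{A\cup B}G.\tag{15}$$
Lemma 4.6 bounds the first sum.

For the second sum, fix $A,B$ and all the other totals. Let $\rho$ be the conditional law of $t=T_A$. Then $T_B=\pm t+\text{const}$. We apply Lemma 4.3 with
$$M=6nD,\qquad s=\min\{s_A,s_B\},$$
where $s_A=\max\{1,T_A/n_A\}$ for a large group and $s_A=nK+1$ otherwise.

*The hypothesis holds with $R=CM$.* This is clear if neither group is large. Otherwise, suppose that the large group $A$ attains the minimum $s=s(t)$, and put $k=n_A$. The second difference of minus the logarithm of (13) is at least $1/k$ if $L_A=1$. If $L_A>1$, it equals
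$$\ln\left(1+\frac{k-1}{T_A(T_A+k)}\right).$$
So, within distance $ks$ of $t$, the second differences of $-\ln\rho$ are at least $\gamma=c'/(ks^2)$. Since $k\ge D$, this gives $\theta(t)\le C\sqrt k\,s$, which suffices when $V(t)=1$.

Let $V(t)>1$. If $t$ is an end of the support, then $\theta(t)=1$. Otherwise let $\beta$ be the outward increment of $V$ at $t$, so that $\theta(t)\le1+1/\beta$. If a mode of $\rho$ is at distance $d\le ks$, then $\beta\ge\gamma d$ and $V(t)\le\beta d\le\beta^2/\gamma$. If not, then $\beta\ge\gamma\lfloor ks\rfloor\ge c'/(2s)$. In each case $V\theta^2\le CMs^2$.

*Comparison of two totals.* Let $1\le\delta=|t-t'|\le\min\{s(t),s(t')\}$. We construct a random short pair $X,Y$ with totals corresponding to $t,t'$. The other groups are uniform and equal in $X$ and $Y$. Independently in $A$ and in $B$, take uniform offsets with the smaller of the group's two totals. Obtain the offsets with the larger total by adding $\delta$ to one coordinate. Call these coordinates $i\in A$ and $j\in B$. We describe the choice of $i$; that of $j$ is the same.

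Case 1: $\delta=1$. If $L_A=1$, choose $i$ uniformly among the zero offsets. Otherwise choose it with probability $(r_i+1)/(T_A+n_A)$. The new offsets $r'$ are uniform, and given $r'$ the index $i$ has probability $r_i'/(T_A+1)$. Thus $X$ and $Y$ have the exact conditional laws, and
$$\big(\sqrt{G(t)}-\sqrt{G(t')}\big)^2\le\mathrm E(\varphi(X)-\varphi(Y))^2.$$

Case 2: $\delta\ge2$. Choose $i$ uniformly. Given $i$, the new offsets are uniform conditioned on $r_i'\ge\delta$. For a single coordinate this event is certain. For a large group we have $L_A>1$ and $\delta\le T_A/n_A$, so the event has probability
$$\prod_{a=1}^{n_A-1}\frac{T_A+a}{T_A+\delta+a}\ge e^{-1}.$$
Hence, given $i,j$, the law of $X$ is $\hat\pi(\cdot\,|\,t)$ conditioned on an event of probability at least $e^{-2}$ determined by $r_i,r_j$. By the triangle inequality in $L^2$ and (1),
$$\Big(\sqrt{\mathrm E[F(X)\,|\,i,j]}-\sqrt{G(t)}\Big)^2\le e^2\operatorname{Ent}_{\hat\pi(\cdot|t)}\mathrm E[F\,|\,t,r_i,r_j].$$
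Use the chain rule, convexity of entropy and independence of the groups, and then the second inequality in (7). The average over $i,j$ of the last entropy is at most $2\xi(t)$, where
$$\xi(t)=\mathrm E\big[n_A^{-1}\operatorname{Ent}_AF+n_B^{-1}\operatorname{Ent}_BF\,\big|\,t\big].$$
The same holds for $Y$.

In both cases we have shown
$$\big(\sqrt{G(t)}-\sqrt{G(t')}\big)^2\le3\mathrm E(\varphi(X)-\varphi(Y))^2+C(\xi(t)+\xi(t')).\tag{16}$$
By (14), $\Pr[X=x,Y=y]\lesssim\hat\pi(x\,|\,t)q_i(x)q_j(x)$, and the same bound holds with $y,t'$.

Multiply (16) by $\min\{\rho(t),\rho(t')\}/\delta$, sum over $t,t'$, and average over the other totals. By Lemma 4.6, the result is $\lesssim\mathcal D_\omega$. So Lemma 4.3, applied with $\alpha\propto G\rho$, yields
$$\mathrm E\operatorname{Ent}_{A\cup B}G\lesssim n\mathcal D_\omega+\mu_\omega[V;V>M]+\eta.\tag{17}$$

*The last term.* Any feasible vector of totals is attained by a state $y$ in the support of $\pi_\omega$, obtained by spreading each total evenly. At most $(nK+1)^n$ states have these totals, and they have equal weight. For $x$ in the support of $\mu_\omega$,
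$$\frac{\hat\pi(y)}{\hat\pi(x)}=\frac{\pi(y)\Pr[\omega\,|\,y]}{\pi(x)\Pr[\omega\,|\,x]}\le\frac{e^{4nD}}{\Pr[\omega\,|\,x]}.$$
Thus $V\le5nD-\ln\Pr[\omega\,|\,x]$ at $x$. In particular, $V>M$ implies $\Pr[\omega\,|\,x]<e^{-nD}$ and $V\le-6\ln\Pr[\omega\,|\,x]$. Given $x$, there are at most $(9K)^n$ values of $\omega$. Hence
$$\mathrm E\,\mu_\omega[V;V>M]\le6nD(9Ke^{-D})^n\le\eta.$$
Summing (17) over the $D^{O(1)}$ pairs of groups in (15) completes the proof. □

### 4.4 Proof of Theorem 2.1

Let $P$ be the transition matrix of $\mathcal M$ restricted to $\Omega$, where transitions leaving $\Omega$ are rejected. Put
$$\mathcal E(\varphi)=\sum_{\{x,y\}\subset\Omega}\pi(x)P(x,y)(\varphi(x)-\varphi(y))^2.$$

**Lemma 4.8** *Every distribution $\mu$ on $\Omega$ satisfies $H(\mu\,|\,\pi)\lesssim n\,\mathcal E(\sqrt{\mu/\pi})+\eta$.*

**Proof:** Now let $\varphi=\sqrt{\mu/\pi}$. By Lemmas 4.5 and 4.7, it suffices to show $\mathrm E\mathcal D_\omega\lesssim\mathcal E(\varphi)+\eta$.

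Suppose that exactly one state of a short pair is in the support of $\pi_\omega$. Then this state has an offset at least $L/2$ at a scale $L>1$. This event has probability at most $ne^{-D/2}$, so such pairs contribute $\eta$ to $\mathrm E\mathcal D_\omega$. Pairs entirely outside the support contribute nothing.

On the support, $\hat\pi(x)\propto\pi(x)\Pr[\omega\,|\,x]$. So the coefficient of $(\varphi(x)-\varphi(y))^2$ in $\mathrm E\mathcal D_\omega$ is at most
$$\delta^{-1}\min\big\{\pi(x)\mathrm E[q_iq_j\,|\,x],\ \pi(y)\mathrm E[q_iq_j\,|\,y]\big\},$$
where $q_i=0$ for a frozen coordinate.

Put $N_\sigma=\sum_ka_{k,\sigma}(x_k)$. Given $x$ and the types $\sigma,\sigma'$ of $i,j$, we have $1/q_i\ge1+N$, where $N$ is a sum of independent Bernoulli variables with mean at least $N_\sigma-2$. Chernoff's bound gives $\mathrm E(1+N)^{-2}\le C/N_\sigma^2$. The same holds for $j$. By Cauchy–Schwarz and summation over $\sigma,\sigma'$,
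$$\mathrm E[q_iq_j\,|\,x]\le C|\mathcal T|^2p_i(x)p_j(x).$$
The exchange move proposes the length $\delta$ with probability at least $1/(D\delta)$. Therefore pairs inside $\Omega$ contribute $\lesssim\mathcal E(\varphi)$.

It remains to consider $x\in\Omega$ and $y\notin\Omega$, where $\varphi(y)=0$. If $W(x)\le2nD$, then $\pi(y)\le e^{-2nD}\pi(x)$, and these pairs contribute $\eta$. The others contribute $\lesssim\mu(W>2nD)$. Summing over $x\in\Omega$ with $W(x)>2nD$,
$$\mu(W>2nD)\le2\sum_x\pi(x)\big(\varphi(x)-\varphi(\Phi(x))\big)^2+2\sum_x\pi(x)\varphi(\Phi(x))^2.$$
The first term is at most $16\mathcal E(\varphi)$, because $P(x,\Phi(x))\ge1/8$. The second is at most $2n^2Ke^{-D}$ by (6). □

**Proof of Theorem 2.1:** The matrix $P$ is lazy, and reversible with respect to $\pi_\Omega=\pi(\cdot\,|\,\Omega)$. Following Miclo [14], we apply (1) to each distribution $P(x,\cdot)$. With $F=\mu/\pi_\Omega$, this gives
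$$H(\mu\,|\,\pi_\Omega)-H(\mu P\,|\,\pi_\Omega)\ge\langle\sqrt F,(I-P^2)\sqrt F\rangle_{\pi_\Omega}\ge\mathcal E(\sqrt{\mu/\pi}).$$
Moreover $H(\mu\,|\,\pi_\Omega)\le H(\mu\,|\,\pi)\le5nD$. By Lemma 4.8, as long as $H(\mu\,|\,\pi_\Omega)\ge1/50$, a transition removes a fraction $1/(nD^{O(1)})$ of it. After $nD^{O(1)}$ transitions, Pinsker's inequality gives distance at most $1/10$ from $\pi_\Omega$. Also $\pi(\Xi\setminus\Omega)\le(K+1)^ne^{-4nD}\le\eta$.

Now start $\mathcal M$ at any state. During $nD^{O(1)}$ transitions, the probability that a descent move changes the state on tails is $\eta$. In the absence of such moves, the chain follows $P$ once it is in $\Omega$. Outside $\Omega$, it applies $\Phi$ with probability $1/8$ and stays otherwise. At most $n$ applications of $\Phi$ bring it into $\Omega$. So it enters $\Omega$ within $800n$ transitions with probability at least $0.99$.

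The distance from $\pi$ after $nD^{O(1)}$ transitions is therefore at most $0.11+\eta$. This is less than $1/4$ when $C_0$ is large. The standard bound $\tau(\varepsilon)\le\lceil\log_2\varepsilon^{-1}\rceil\tau(1/4)$ [13] gives the claimed mixing time. Since $\pi>0$, it also gives ergodicity. The running times were shown in Section 3.3. □

## 5 Lower Bounds

**Proof of Theorem 2.2:** (i) Start at $(K,0,\dots,0)$. After $t$ transitions, at most $2t+1$ coordinates are positive. Under $\pi$, each coordinate is positive with probability $K/(K+n-1)\ge1/2$. Hence at least $n/4$ coordinates are positive with probability at least $1/3$. The distance exceeds $1/4$ as long as $2t+1<n/4$.

(ii) Put $\gamma=1/(10n)$, $o=(1,\dots,1)$ and $S=\Xi\setminus\{o\}$. At most $n^{2k}$ states are at $\ell_1$ distance $2k$ from $o$, and exactly $n(n-1)$ are at distance $2$. Thus
$$n(n-1)\gamma^2\le\frac{\pi(S)}{\pi(o)}\le\sum_{k\ge1}(n\gamma)^{2k}=\frac1{99}.$$
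Whichever pair is chosen, the chain leaves $o$ with probability at most $2\gamma^2$.

Start from $\pi(\cdot\,|\,S)$. The chain is reversible, and its law is always at most $\pi/\pi(S)$. So the probability of entering $o$ in any given transition is at most
$$\frac{2\gamma^2\pi(o)}{\pi(S)}\le\frac2{n(n-1)}.$$
Up to time $n(n-1)/4$, the chain is at $o$ with probability at most $1/2$, whereas $\pi(o)\ge0.99$. □

## 6 Concluding Remarks

For $K\ge n$ and $\ln K=n^{o(1)}$, we have shown that the best worst-case mixing time $\tau(1/4)$ of a chain on two coordinates is $n^{1+o(1)}$. Hit-and-run chains on two coordinates can need quadratic time already at $K=n$.

The exponent $c$ given by our proof is large, and we have not optimized it. The improvement is therefore asymptotic, and the bound of [11] remains the better one when $\ln K$ is a sufficiently large power of $n$. We do not know whether $O(n\ln(nK/\varepsilon))$ transitions can be achieved for all weights. Our proof gives no monotone coupling, so it does not yield a perfect sampler by coupling from the past. It would also be interesting to obtain a nearly linear bound on base polytopes of polymatroids.
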